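# Persuading Stable Matching: Short Proofs of the Complexity Landscape

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal who knows the state of the world sends signals to the two sides of a market, and then selects a matching that must be stable under the agents' posterior beliefs. Shaki, Gan and Kraus determined the complexity of finding her optimal policy. With a constant number of agent types, public and private persuasion both take polynomial time. With a constant number of worlds and non-degenerate values, public persuasion takes polynomial time, while private persuasion is NP-hard already for two worlds. We give short proofs of their entire classification. Each algorithm solves a linear program obtained by splitting a matching, or a posterior, into vertices of a polytope. All the hardness results follow from one reduction from Independent Set, with four agents per vertex. Unless P = NP, the reduction also rules out approximation within a factor $n^{1-\epsilon}$ in each hard case, where $n$ is the number of agents per side.

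## 1. Introduction

In Bayesian persuasion (Kamenica and Gentzkow, 2011), an informed principal influences decisions by committing to a way of disclosing information. In stable matching (Gale and Shapley, 1962), two groups must be paired so that no two agents would leave their partners for each other. Shaki, Gan and Kraus (2025b), henceforth SGK, joined the two models. Values depend on a random world, and the principal uses signals to make the matchings she favors stable. Their main result is the classification in Table 1. This paper reproves every entry.

| | Constant number of types | One world, ties allowed | Constant number of worlds, non-degenerate | Any number of worlds, non-degenerate |
|---|---|---|---|---|
| *Public* | P (Thm. 3.4) [4.6] | NP-hard (Thm. 5.5c) [3.5] | P (Thm. 4.4) [5.10] | NP-hard (Thm. 5.5b) [5.11] |
| *Private* | P (Thm. 3.4) [6.3] | NP-hard (Thm. 5.5c) [3.5] | NP-hard for two worlds (Thm. 5.5a) [6.5] | NP-hard (Thm. 5.5a) [6.5] |

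**Table 1.** The classification. Square brackets give the theorem numbers in SGK.

### 1.1. Challenges and Contributions

An algorithm faces exponentially many matchings and a continuum of posteriors. A hardness proof faces a different obstacle. Weighted stable matching is hard only in the presence of ties, and ties disappear when the values are perturbed. We handle these points as follows.

- **One reduction for all hard cases.** For private persuasion, SGK first prove hardness of a new restricted form of stable matching with ties and incomplete lists. They transfer it to weighted matching and then to persuasion, where extra agents control the posteriors. Their other two hardness results rest on separate earlier theorems. We reduce directly from Independent Set. The agents who enforce independence have the same preferences in every world, so soundness needs no analysis of posteriors. The same gadget covers all three cases.

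- **Few worlds.** SGK pass to full-dimensional cells of beliefs by a perturbation argument and bound the number of signals. They then enumerate tuples of cells, and the vertices of a policy polytope for each tuple. We split each posterior into the vertices of its own cell, which makes these steps unnecessary. For non-degenerate instances with a fixed number $d$ of worlds, the bound on the number of weighted matching computations drops from $n^{O(d^2)}$ to $O(n^{3(d-1)})$.

- **Few types.** We replace each matching by a random vertex of a transportation polytope with the same mean. One lemma then covers public and private signals, with no preliminary revelation principle. This is the part closest to the original proof.

No lemma of SGK is assumed. Their auxiliary results, such as the revelation principle and the hardness of the restricted matching problem, are not needed and are not reproved.

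### 1.2. Related Work

Several ingredients come from SGK. They introduced integral vertices, subtypes and representative agents for this problem. The bound on the number of ties in Lemma 4.3 occurs inside their argument about proper cells. Their Example 1 contains a pair that blocks under the prior but in neither world, and our gadget is built around this phenomenon. The certificates of Section 3 are a simple form of the blocking profiles of Shaki, Gan and Kraus (2025a).

Viewing a public policy as a distribution of posteriors that averages to the prior is due to Kamenica and Gentzkow (2011). Xu (2020) used hyperplane arrangements and a non-degeneracy condition for public persuasion with few states. The closest precedent for Section 4 is Bacchiocchi et al. (2022, Section 4.2), who restrict posteriors in ad auctions to vertices of polytopes on which the bidders' ranking is fixed. We observe that stability survives the same restriction.

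On the matching side, the link between stability and tie-breaking is standard (see Manlove et al., 2002), as is the enumeration of tie-breakings (see Marx and Schlotter, 2010). SGK take the one-world hardness result from Iwama et al. (1999). Reductions with one gadget per vertex, in which edges become potential blocking pairs, appear in Halldórsson et al. (2007) and Askalidis et al. (2013). Lemma 5.4 uses symbolic perturbation in the style of Edelsbrunner and Mücke (1990).

## 2. Preliminaries

There are two sets $A$ and $B$ of $n$ agents each. A *matching* $M$ is a bijection between them, and $M(x)$ is the partner of $x$. A world $\omega$ is drawn from a prior $\mu$ on a finite set $\Omega$. Agent $x$ has value $v_x(y\mid\omega)$ for each agent $y$ on the other side. The principal's utility is
$$u(M\mid\omega)=\sum_{(a,b)\in M}u(a,b\mid\omega).$$
For a belief $p\in\Delta(\Omega)$, we write $v_x(y\mid p)$ and $u(M\mid p)$ for the expectations over $\omega\sim p$.

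Suppose each agent $x$ holds a belief $p_x$. A pair $(a,b)$ *blocks* $M$ if
$$v_a(b\mid p_a)>v_a(M(a)\mid p_a)\quad\text{and}\quad v_b(a\mid p_b)>v_b(M(b)\mid p_b).$$
The matching is *stable* if no pair blocks it. When all beliefs equal $p$, we say it is *stable at $p$*.

**Public and private persuasion.** Given $\omega$, a policy draws a matching $M$ and signals $g=(g_x)_{x\in A\cup B}$. Agent $x$ sees $(g_x,M)$ and forms the posterior $p_x=\mathbb P(\cdot\mid g_x,M)$. In a *public* policy all the signals $g_x$ are equal, whereas a *private* policy has no such restriction. A policy is *stable* if, with probability one, $M$ is stable under these posteriors. It is *optimal* if it maximizes $\mathbb E\,u(M\mid\omega)$ among stable policies of its kind. A stable policy always exists: reveal nothing and use a Gale–Shapley matching for the prior.

**Conventions.** Inputs are rational and written in binary. Running times include a polynomial factor in the bit length of the numbers. Algorithms output a policy by listing its support and probabilities, at the level of types in Section 3. As in SGK's proofs, signal sets are taken to be finite. General measurable signals need only one addition: choose the coefficients in Lemma 4.2 measurably, by triangulating the finitely many polytopes involved.

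**Known results.** Besides polynomial-time linear programming, we use two published theorems.

**Fact 2.1** (Vande Vate, 1989). *Given complete strict preference lists and rational weights on pairs, a stable matching of maximum total weight can be found in polynomial time.*

**Fact 2.2** (Karp, 1972; Zuckerman, 2007). *It is NP-hard to compute the independence number $\alpha(\Gamma)$ of an $N$-vertex graph $\Gamma$. For each fixed $\epsilon>0$, it is NP-hard even to approximate it within a factor $N^{1-\epsilon}$.*

SGK also use Fact 2.1. We need the second sentence of Fact 2.2 only for inapproximability.

## 3. Small Number of Agent Types

Let $A$ and $B$ be partitioned into families $\mathcal A$ and $\mathcal B$ of $T$ types each. Values $v_s(t\mid\omega)$ and utilities $u(s,t\mid\omega)$ depend only on types. The size $\eta(s)$ of each type is given in binary, so $n$ may be exponential in the input length.

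### 3.1. Splitting a Matching

The *count matrix* of a matching records how many pairs it has of each kind $(s,t)\in\mathcal A\times\mathcal B$. It lies in the polytope
$$X=\Big\{m\in\mathbb R_{\ge0}^{\mathcal A\times\mathcal B}:\ \sum_t m(s,t)=\eta(s)\ \ \forall s,\quad \sum_s m(s,t)=\eta(t)\ \ \forall t\Big\},$$
and the principal's utility $u(m\mid\omega)=\sum_{s,t}m(s,t)\,u(s,t\mid\omega)$ is linear in it. View the support of $m$ as a bipartite graph on the types. Let $\mathcal V$ be the set of points of $X$ whose support is a forest. The next lemma is classical.

**Lemma 3.1.** *$X$ is the convex hull of $\mathcal V$. The set $\mathcal V$ consists of at most $2^{T^2}$ integer matrices and can be listed in time $2^{O(T^2)}\operatorname{poly}(\log n)$.*

*Proof.* If the support of $m$ contains a cycle, we can alternately add and subtract a small amount around it, in either direction, and stay in $X$. So every vertex of $X$ lies in $\mathcal V$. Given a forest as the support, the entry on the edge at a leaf must equal that leaf's remaining size. Removing leaves one at a time determines all entries by integer subtractions. It therefore suffices to try each forest. ∎

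For each $m\in\mathcal V$, fix a matching $M_m$ with count matrix $m$, say by pairing consecutive blocks of agents.

### 3.2. Efficient Algorithm for Small $T$

An agent of type $s$ whose partner has type $t$ has *subtype* $(s,t)$. Thus each positive entry $m(s,t)$ gives two subtypes of $m$, namely $(s,t)$ and $(t,s)$. Our signals tell each subtype which types it should decline.

**Definition 3.2** (Outcome). An *outcome* is a pair $o=(m,D)$, where $m\in\mathcal V$ and the *certificate* $D$ assigns to each subtype $\tau=(s,t)$ of $m$ a set $D_\tau$ of types on the side of $t$. We require that, for all $s,s'\in\mathcal A$ and $t,t'\in\mathcal B$,
$$m(s,t)>0\ \text{ and }\ m(s',t')>0\quad\Longrightarrow\quad t'\in D_{(s,t)}\ \text{ or }\ s\in D_{(t',s')}.\tag{1}$$

A forest on $2T$ types gives fewer than $4T$ subtypes, so there are at most $2^{5T^2}$ outcomes.

To implement $o=(m,D)$, the principal selects $M_m$. In the public case she announces $D$. In the private case she sends $D_\tau$ to the agents of subtype $\tau$. The set of outcomes that subtype $\tau$ cannot distinguish from $o$ is therefore
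$$[o]_\tau=\begin{cases}\{o\}&\text{(public)},\\ \{\text{outcomes }(m,D'):D'_\tau=D_\tau\}&\text{(private)}.\end{cases}$$

Consider the following linear program, whose variables are the joint probabilities $z(\omega,o)\ge0$:
$$\max\ \sum_{\omega}\sum_{o=(m,D)}z(\omega,o)\,u(m\mid\omega)\tag{2}$$
subject to $\sum_o z(\omega,o)=\mu(\omega)$ for each $\omega$, and
$$\sum_\omega\sum_{o'\in[o]_\tau}z(\omega,o')\,\big(v_s(t\mid\omega)-v_s(r\mid\omega)\big)\ge0\tag{3}$$
for each outcome $o=(m,D)$, each subtype $\tau=(s,t)$ of $m$, and each $r\in D_\tau$.

**Lemma 3.3.** *In both the public and the private case, the utilities of stable policies are exactly the objective values of feasible solutions of LP (2).*

*Proof.* Given a feasible $z$, implement $o$ in world $\omega$ with probability $z(\omega,o)/\mu(\omega)$, ignoring worlds of prior zero. By (3), no agent of subtype $\tau$ strictly prefers a type in $D_\tau$ to her partner. By (1), no pair blocks. The policy is stable, and its utility is the objective value of $z$.

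Conversely, draw $(\omega,g,M)$ from a stable policy. We turn this draw into an outcome. For each possible $M$, fix an expression of its count matrix as a convex combination of $\mathcal V$, and fix a representative agent of each subtype occurring in $M$.

1. Draw $m\in\mathcal V$ from that convex combination, using fresh randomness. All entries are nonnegative, so every subtype of $m$ occurs in $M$.
2. For each subtype $\tau$ of $m$, let $D_\tau$ consist of the types that its representative does not strictly prefer to her partner, under her posterior.

No two representatives block $M$, so (1) holds. Let $z$ be the joint distribution of $\omega$ and $(m,D)$. Its marginal on $\Omega$ is $\mu$. Given $(\omega,M)$, the mean of $m$ is the count matrix of $M$, so the objective value of $z$ equals the policy's utility.

To check (3), fix $o$, $\tau=(s,t)$ and $r$. Let $E$ be the event that the drawn outcome lies in $[o]_\tau$, and let $x$ be the representative of $\tau$ in $M$. In both the public and the private case, $E$ is determined by $(M,m,g_x)$. Since $m$ was drawn from $M$ alone, the distribution of $\omega$ given $(M,m,g_x)$ is the original posterior $p_x$. On $E$ we have $v_s(t\mid p_x)-v_s(r\mid p_x)\ge0$, by Step 2. Averaging over $E$ gives (3). ∎

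**Theorem 3.4.** *With $T$ types on each side, an optimal public policy and an optimal private policy can be computed in time $2^{O(T^2)}\operatorname{poly}(|\Omega|,\log n)$.*

*Proof.* List the outcomes using Lemma 3.1 and solve LP (2). It has $2^{O(T^2)}|\Omega|$ variables and constraints. It is bounded, and it is feasible because a stable policy exists. By Lemma 3.3, implementing an optimal solution gives an optimal policy. ∎

Taking $T=n$ shows that optimal policies exist in every instance.

## 4. Small Number of Worlds

We now drop types and consider public policies. Write $d=|\Omega|$, and let $\mathbf v_x(y)=(v_x(y\mid\omega))_{\omega\in\Omega}\in\mathbb R^d$.

**Definition 4.1** (Non-degeneracy; SGK). Let each agent $x$ list the other side in some order $y^x_1,\dots,y^x_n$, and form the consecutive differences
$$\mathbf v_x(y^x_\ell)-\mathbf v_x(y^x_{\ell+1}),\qquad x\in A\cup B,\quad 1\le\ell<n.$$
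The instance is *non-degenerate* if, for every choice of orders, any $d$ of these vectors are linearly independent. As in SGK's proofs, vectors with different indices $(x,\ell)$ count separately.

### 4.1. Splitting a Posterior

Consider the following equations in $q$, of which there are at most $n^3+d$:
$$v_x(y\mid q)=v_x(y'\mid q)\quad(y\ne y'),\qquad\qquad q(\omega)=0\quad(\omega\in\Omega).$$
Let $Q$ be the set of beliefs $q\in\Delta(\Omega)$ that are the unique solution of some $d-1$ of these equations together with $\sum_\omega q(\omega)=1$. Then $|Q|\le(n^3+d)^{d-1}$. For fixed $d$, Gaussian elimination lists $Q$ in polynomial time.

**Lemma 4.2.** *If $M$ is stable at $p$, then $p$ is a convex combination of points of $Q$ at which $M$ is stable.*

*Proof.* The belief $p$ lies in the polytope
$$C=\big\{q\in\Delta(\Omega):\ v_x(y\mid q)\ge v_x(y'\mid q)\ \text{ whenever }\ v_x(y\mid p)\ge v_x(y'\mid p)\big\},$$
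whose vertices belong to $Q$. Any strict preference at a point of $C$ is also a strict preference at $p$. Hence $M$ is stable throughout $C$. ∎

### 4.2. Efficient Algorithm for Small $\Omega$

For a belief $q$, let $M_q$ maximize $u(M\mid q)$ among matchings stable at $q$, and put $f(q)=u(M_q\mid q)$. Non-degeneracy is needed only to compute $M_q$.

**Lemma 4.3.** *In a non-degenerate instance, $M_q$ can be found with at most $d^{d-1}$ applications of Fact 2.1.*

*Proof.* A matching is stable at $q$ if and only if it is stable under some way of breaking the ties at $q$. Indeed, a pair that blocks at $q$ blocks under every tie-breaking. Conversely, if each agent puts her partner first in that partner's indifference class, no new blocking pair appears. So it suffices to apply Fact 2.1 to every tie-breaking, with weights $u(a,b\mid q)$.

Let $k_1,k_2,\dots$ be the sizes of the indifference classes of all agents at $q$. In the orders given by any one tie-breaking, a class of size $k_i$ contributes $k_i-1$ consecutive differences orthogonal to $q$. Since $q\ne0$, any $d$ such vectors would be linearly dependent. Hence $\sum_i(k_i-1)\le d-1$. In particular $k_i\le d$, and the number of tie-breakings is
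$$\prod_i k_i!\ \le\ \prod_i d^{\,k_i-1}\ \le\ d^{\,d-1}.\qquad∎$$

> **Algorithm 1** (public persuasion with few worlds)
>
> 1. List $Q$, and compute $M_q$ and $f(q)$ for each $q\in Q$.
> 2. Maximize $\sum_{q\in Q}\lambda_qf(q)$ subject to $\sum_{q\in Q}\lambda_q\,q=\mu$ and $\lambda\ge0$.
> 3. In each world $\omega$ of positive prior, announce $(q,M_q)$ with probability $\lambda_q\,q(\omega)/\mu(\omega)$.

**Theorem 4.4.** *For non-degenerate instances with a constant number of worlds, Algorithm 1 computes an optimal public policy in polynomial time.*

*Proof.* The running time follows from the bound on $|Q|$ and Lemma 4.3. For any feasible $\lambda$, the announcement $(q,M_q)$ has probability $\lambda_q$ and induces the posterior $q$. The policy is therefore stable, with utility $\sum_q\lambda_qf(q)$.

Now take any stable public policy, with random posterior $p$ and matching $M$. By Lemma 4.2, write $p=\sum_qc_q\,q$, where $M$ is stable at every $q$ with $c_q>0$. Then
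$$u(M\mid p)=\sum_qc_q\,u(M\mid q)\le\sum_qc_q\,f(q).$$
Since $\mathbb E\,p=\mu$, the numbers $\lambda_q=\mathbb E\,c_q$ are feasible in Step 2. Their objective value is at least the policy's utility $\mathbb E\,u(M\mid p)$. ∎

## 5. Hardness with Private and Public Signals

### 5.1. One Gadget

Let $\Gamma$ be a graph on $\{1,\dots,N\}$. For each vertex $i$, create agents $a_i,a_i'\in A$ and $b_i,b_i'\in B$, so that $n=2N$. The principal gets $1$ for each pair $(a_i,b_i)$ and $0$ for every other pair. Table 2 gives the agents' values. Only $\varphi_i$ and $\psi_i$, chosen below, depend on the world.

| Agent | Values |
|---|---|
| $a_i$ | $2$ for $b_i'$; $\ 1$ for each $b_j$ with $j$ adjacent to $i$; $\ 0$ for $b_i$ |
| $b_i$ | $2$ for $a_i'$; $\ 1$ for each $a_j$ with $j$ adjacent to $i$; $\ 0$ for $a_i$ |
| $a_i'$ | $\varphi_i(\omega)$ for $b_i'$; $\ 0$ for $b_i$ |
| $b_i'$ | $\psi_i(\omega)$ for $a_i'$; $\ 0$ for $a_i$ |

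**Table 2.** The gadget for vertex $i$. Every value not listed is $-1$.

**Lemma 5.1.** *If $M$ is stable under any beliefs, then $\{i:(a_i,b_i)\in M\}$ is independent. Hence no stable policy has utility above $\alpha(\Gamma)$.*

*Proof.* If $(a_i,b_i),(a_j,b_j)\in M$ and $ij$ is an edge, then $a_i$ and $b_j$ each gain $1$ by pairing up, in every world. ∎

For an independent set $I$, define
$$M_I=\{(a_i,b_i),(a_i',b_i'):i\in I\}\ \cup\ \{(a_i,b_i'),(a_i',b_i):i\notin I\}.$$
Its utility is $|I|$. Let $\bar\varphi_i$ and $\bar\psi_i$ be the expectations of $\varphi_i$ and $\psi_i$ under the beliefs of $a_i'$ and $b_i'$, respectively. The principal will arrange that
$$(\bar\varphi_i,\bar\psi_i)=(1,1)\ \text{ for }i\in I,\qquad(\bar\varphi_i,\bar\psi_i)\in\{(3,-1),(-1,3)\}\ \text{ for }i\notin I.\tag{4}$$

**Lemma 5.2.** *Under (4), every pair outside $M_I$ contains an agent who would lose at least $1$ by joining it. In particular, $M_I$ is stable.*

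*Proof.* Every agent values her partner at $0$ or more. This settles all pairs involving an unlisted value. Three cases remain.

- *A pair $(a_i,b_j)$ with $ij$ an edge.* One of $i,j$ lies outside $I$, so one of the two agents would drop from $2$ to $1$.
- *The pairs $(a_i,b_i')$ and $(a_i',b_i)$ with $i\in I$.* The primed agent would drop from $1$ to $0$.
- *The pairs $(a_i,b_i)$ and $(a_i',b_i')$ with $i\notin I$.* In the first, $a_i$ would drop from $2$ to $0$. In the second, one agent would drop from $0$ to $-1$. ∎

### 5.2. Choosing the Worlds

We complete the gadget in two ways. In each, for every independent set $I$, we describe a policy that always selects $M_I$ and achieves (4).

**The private instance.** There are two equally likely worlds, $+$ and $-$. For every $i$, let $(\varphi_i,\psi_i)$ be $(3,-1)$ in world $+$ and $(-1,3)$ in world $-$. The principal reveals the world to $a_i'$ and $b_i'$ for each $i\notin I$, and tells the other agents nothing. The two vectors average to $(1,1)$, so (4) holds.

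**The public instance.** There are $2N$ equally likely worlds $(j,\pm)$, with $1\le j\le N$. Let $(\varphi_i,\psi_i)$ be $N\cdot(3,-1)$ in world $(i,+)$, $N\cdot(-1,3)$ in world $(i,-)$, and $(0,0)$ elsewhere. The principal announces the world's sign if its index $j$ lies outside $I$, and a uniformly random sign otherwise. The announcement is independent of $j$, so each index keeps posterior probability $1/N$. Given the announcement and $j=i$, the true sign is known if $i\notin I$ and uniform if $i\in I$. Again (4) holds.

By Lemmas 5.1 and 5.2, the optimal utility is $\alpha(\Gamma)$ in both instances.

### 5.3. Robustness and Non-degeneracy

Put $\delta=1/(20n)$. A *$\delta$-perturbation* changes each value and each pair utility by at most $\delta$. It also replaces $\mu$ by a distribution $\tilde\mu$ with $|\tilde\mu(\omega)-\mu(\omega)|\le\delta\mu(\omega)$ for all $\omega$. The $\delta$-perturbations of either instance contain an open set of instances, so they have positive measure.

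**Lemma 5.3.** *In every $\delta$-perturbation of the private or the public instance, the optimal utility is within $1/20$ of $\alpha(\Gamma)$. It equals $\alpha(\Gamma)$ if the principal's utilities are unchanged.*

*Proof.* The gains in Lemma 5.1 remain at least $1-2\delta>0$ in every world, so stable matchings still give independent sets.

Now use the same signaling rules as in Section 5.2. By Bayes' rule, each posterior probability is multiplied by a factor between $\frac{1-\delta}{1+\delta}$ and $\frac{1+\delta}{1-\delta}$, which is within $3\delta$ of $1$. Under the original posteriors, every original value has expected absolute value at most $3$. So each expected value moves by at most $9\delta+\delta$. Each loss in Lemma 5.2 thus remains at least $1-20\delta>0$, and $M_I$ stays stable.

Finally, the utility of each matching moves by at most $n\delta=1/20$ in every world. ∎

To keep the reduction deterministic, we exhibit a non-degenerate perturbation.

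**Lemma 5.4.** *Given an instance with integer values and a rational $\delta\in(0,1)$, one can make it non-degenerate in polynomial time by changing each value by at most $\delta$.*

*Proof.* Let $\Omega=\{\omega_1,\dots,\omega_d\}$, and let $R$ be the largest absolute value of any $v_x(y\mid\omega)$. Give the vectors $\mathbf v_x(y)$ distinct labels $k\in\{1,\dots,2n^2\}$. Add $\xi^{jk}$ to coordinate $j$ of the vector labeled $k$, where $\xi$ is an indeterminate.

Fix orders and $d$ consecutive differences as in Definition 4.1, and take them as the rows of a matrix. Its determinant $P(\xi)$ is an integer polynomial. The absolute values of its coefficients sum to at most $K=d!\,(2R+2)^d$.

We claim that $P\ne0$. Group the rows into maximal runs of adjacent differences in one agent's list. Different runs involve disjoint sets of labels. Replace the rows of each run by the differences $\mathbf w-\mathbf w_0$, where $\mathbf w_0$ is the run's vector of smallest label and $\mathbf w$ ranges over its other vectors. These invertible integer row operations change $P$ at most by a sign. Sort the new rows by the label of $\mathbf w$, giving $k_1<\dots<k_d$. Entry $(i,j)$ is now monic of degree $jk_i$. By the rearrangement inequality, the diagonal product has strictly larger degree than every other product in the determinant. This proves the claim.

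Set $\xi=\delta/K$. If the lowest term of $P$ has degree $\ell$, then $|P(\xi)|\ge\xi^\ell(1-K\xi)>0$. This holds for every choice of orders and differences. Each added number is at most $\delta$ and has polynomial bit length. ∎

**Theorem 5.5.** *Computing an optimal policy is NP-hard in each of the following settings:*

- *(a) private persuasion on non-degenerate instances with two worlds;*
- *(b) public persuasion on non-degenerate instances, when the number of worlds is part of the input;*
- *(c) public or private persuasion with one world, when ties are allowed.*

*In (a) and (b), the reduction remains valid on a set of perturbations of positive measure. In all three settings, unless P = NP, no polynomial-time algorithm finds a stable policy within a factor $n^{1-\epsilon}$ of the optimum, for any fixed $\epsilon>0$.*

*Proof.* For (a) and (b), apply Lemma 5.4 to the private and the public instance. By Lemma 5.3, the optimal utility is still $\alpha(\Gamma)$. The same lemma shows that rounding the optimal utility recovers $\alpha(\Gamma)$ for every $\delta$-perturbation.

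For (c), take one world and $\varphi_i=\psi_i=0$. In $M_I$, every primed agent gets her maximum value $0$, so she never blocks. Pairs of unprimed agents are handled as in Lemma 5.2. Together with Lemma 5.1, this shows that the optimal utility is again $\alpha(\Gamma)$.

NP-hardness now follows from Fact 2.2. In the three constructed instances, the best matching in the support of a stable policy gives an independent set whose size is at least the policy's utility. Since $n=2N$, we have $n^{1-\epsilon}\le N^{1-\epsilon/2}$ for large $N$, and Fact 2.2 gives the last claim. ∎

## 6. Conclusion

Both algorithms rest on one observation. The principal's utility is linear in the count matrix and linear in the posterior, and either can be split into vertices without creating a blocking pair. The hardness results rest on a pair of agents who want each other only while they are uninformed. The choice of whether to inform them plays the role of a tie, but it survives perturbation. Private signals make this choice separately for every vertex using two worlds, while our public construction uses two worlds per vertex.
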